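# On Convergence Rates for Squared-Variable Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The substitution $x=v\odot v$ turns a convex problem with nonnegativity constraints into an unconstrained problem that is nonconvex, has spurious saddle points, and has a singular Hessian at every solution where strict complementarity fails. We ask how much these defects slow down a Newton-type method that knows nothing about the substitution. We show that the textbook trust-region method converges linearly, from every starting point, on every solvable convex quadratic program of this form, including the Lasso. With an $\ell_4$ trust region, it has the dimension-free iteration bounds of projected gradient. For quadratic programs, Newton's method with Hessian shift proportional to $1/k$ attains the accelerated rate $O(1/k^2)$ without momentum, and a restarted version depends on the square root of the condition number. None of these results requires nondegeneracy. Lower bounds show that convexity and a polynomial dependence on the conditioning are both needed.

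**Key words.** Bound-constrained optimization, squared-variable formulations, trust-region methods, iteration complexity

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and twice continuously differentiable. We study the problem
$$\min_x\ f(x)\quad\text{s.t.}\quad x\ge0\tag{BC}$$
through its unconstrained reformulation
$$\min_v\ F(v):=f(v\odot v).\tag{DSS}$$

Ding and Wright [5] prove that second-order points of (DSS) correspond to weak second-order points of (BC), which for convex $f$ are solutions. In their experiments, methods for (DSS) that use some curvature information are competitive with projected gradient (PG) on (BC). Their theory gives no rate that would account for this behavior.

The guarantees for PG are strong. With smoothness constant $L$ and initial distance $R$ from a solution, PG reaches accuracy $\epsilon$ in $O(LR^2/\epsilon)$ iterations. If $f$ grows quadratically with modulus $\mu$, it needs $O((L/\mu)\log(1/\epsilon))$ iterations. Acceleration replaces $LR^2/\epsilon$ and $L/\mu$ by their square roots [14, 15]. Three features of (DSS) suggest that a general-purpose solver should have no comparable guarantee.

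1. A minimizer of $f$ over any face of the orthant gives a stationary point of $F$. There can be exponentially many saddle points, with arbitrarily weak negative curvature even for fixed $L$ and $\mu$.
2. Without strict complementarity, $F$ is flat to third order in some direction at the solution. For $f(x)=x^2$, gradient descent on $F$ with a small constant stepsize converges sublinearly.
3. If $x_i=0$ and $[\nabla f(x)]_i=-\epsilon$, the violation appears only as an eigenvalue $-2\epsilon$ of $\nabla^2F$. The general bound for removing such curvature is $O(\epsilon^{-3})$ iterations [2].

Earlier rates either exclude these features or pay for them. Li, McKenzie, and Yin [11], working on the simplex, assume a strict saddle property and nondegeneracy. Fast rates for trust-region methods on nonconvex functions rely on strict saddle parameters [7] or a local Polyak–Łojasiewicz inequality [20]. Ouyang, Liu, Pong, and Wang [17] show that the squared-variable Lasso has Kurdyka–Łojasiewicz exponent $1/2$ under strict complementarity, but obtain only $3/4$ in general. Davis, Drusvyatskiy, and Jiang [4] design a stepsize scheme that converges locally at a nearly linear rate under fourth-order growth.

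Gradient flow on (DSS) is an entropic mirror flow on (BC); see Poon and Peyré [18]. Chou, Maly, and Mayrink Verdun [3] obtain a global $O(1/t)$ rate for this flow on nonnegative least squares, and a later version of their paper treats a flow with momentum. The potential that we use in Section 3 comes from this line of work.

Two ideas from matrix factorization are also related to ours. Ha, Liu, and Barber [8] connect second-order points of a factored problem to fixed points of PG; Lemma 2.3 is a quantitative statement of this kind. Zhang, Fattahi, and Zhang [21] restore local linear convergence at singular solutions with a purpose-built preconditioner, damped in proportion to the current error.

### Motivation, Outline, Contributions

Our question is whether an unconstrained solver that sees only $F$ and its derivatives can match the iteration bounds of methods that see the constraints.

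Section 2 answers this question for the trust-region method. The main observation is that, on any step predicting a decrease, the cubic term of $F$ created by squaring is controlled by the best available model decrease. The ratio test therefore accepts much longer steps than the usual analysis allows. Section 3 obtains accelerated rates for damped Newton steps on quadratic programs. Section 4 gives lower bounds.

All results count iterations. An iteration of these methods generally costs more than a PG step, and we have not optimized the numerical constants.

### Notation

The symbol $\odot$ denotes the componentwise product, and $\|e\|_H^2=e^THe$ for $H\succeq0$. The solution set $X^*$ of (BC) is assumed nonempty, and $f^*$ is the optimal value. At a point $v$ we write
$$x=v\odot v,\qquad V=\operatorname{diag}(v),\qquad g=\nabla f(x),\qquad H=\nabla^2f(x),\qquad\delta=f(x)-f^*.$$
We call $\delta$ the *gap*. The iterate $v^k$ has gap $\delta_k$.

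A step $d$ changes $x$ to $x+p+q$, where
$$p=2v\odot d,\qquad q=d\odot d.$$
Since $\nabla F(v)=2Vg$ and $\nabla^2F(v)=2\operatorname{diag}(g)+4VHV$, the second-order Taylor model of $F(v+d)-F(v)$ is
$$m(d)=g^Tp+g^Tq+\tfrac12p^THp.\tag{1.1}$$
In the theorems, $O(\cdot)$ hides absolute constants only.

## 2. Trust-region methods

### 2.1. The method and its model

Fix $r\ge1$. We measure steps in the $\ell_{2r}$ norm and changes in $x$ in the $\ell_r$ norm, so that $\|q\|_r=\|d\|_{2r}^2$. The best model decrease at radius $\Delta$ is
$$\pi(\Delta)=\max\{-m(d):\|d\|_{2r}\le\Delta\}.$$

**Definition 2.1 (Algorithm TR).** Choose any $v^0$ and $\Delta_0>0$. At iteration $k$, find $d$ with $\|d\|_{2r}\le\Delta_k$ and $-m(d)\ge\frac14\pi(\Delta_k)$.

- If $F(v^k)-F(v^k+d)\ge-\frac14m(d)$, the iteration is *successful*. Set $v^{k+1}=v^k+d$ and choose $\Delta_{k+1}\in[\Delta_k,2\Delta_k]$.
- Otherwise set $v^{k+1}=v^k$ and $\Delta_{k+1}=\Delta_k/4$.

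For $r=1$ this is the standard Euclidean method with nearly exact subproblem solutions [13], [16, Chapter 4]. It uses none of the constants introduced below.

**Assumption 2.2.** There are $L>0$ and $\bar\Delta\in(0,\infty]$ such that, at every $v$ with $F(v)\le F(v^0)$, we have $\|e\|_H^2\le L\|e\|_r^2$ for all $e$, and
$$f(x+p+q)\le f(x)+g^T(p+q)+\tfrac{1.01}{2}\|p+q\|_H^2\quad\text{whenever }\|d\|_{2r}\le\bar\Delta.\tag{2.1}$$

Convex quadratics satisfy this assumption with $\bar\Delta=\infty$. Every strongly convex $f$ satisfies it, by uniform continuity of $\nabla^2f$ near the compact level set. It also holds when the level set is bounded and $\nabla^2f(y)\preceq e^{C\|y-x\|}\nabla^2f(x)$ for some $C$, as in logistic regression [1].

The next two lemmas concern a point $v$ covered by Assumption 2.2. The first shows that the model can reproduce any feasible move in (BC), at the price of a factor $4$ in the smoothness constant.

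**Lemma 2.3.** *If $y\ge0$ and $\|y-x\|_r\le\Delta^2$, then*
$$\pi(\Delta)\ge g^T(x-y)-2L\|y-x\|_r^2.$$

*Proof.* Set $d_i=\sigma_i(\sqrt{y_i}-\sqrt{x_i})$, where $\sigma_i\in\{-1,1\}$ satisfies $v_i=\sigma_i\sqrt{x_i}$. Then $p+q=y-x$ and
$$q_i=(\sqrt{y_i}-\sqrt{x_i})^2\le|y_i-x_i|.$$
Hence $\|d\|_{2r}\le\Delta$ and $\|p\|_r\le2\|y-x\|_r$. By (1.1), $m(d)\le g^T(y-x)+2L\|y-x\|_r^2$. ∎

The usual analysis guarantees success when $\pi(\Delta)$ dominates $\Delta^3$. Here it is enough to dominate $\Delta^4$.

**Lemma 2.4.** *If $\Delta\le\bar\Delta$ and $\pi(\Delta)\ge1000L\Delta^4$, then an iteration with radius $\Delta$ is successful.*

*Proof.* Write $\pi=\pi(\Delta)$, let $d$ be the trial step, and set $\gamma=g^Tq+\frac12\|p\|_H^2$. Since $m(d)=g^Tp+\gamma\le0$, we have
$$-\pi\le m(d/2)=\tfrac12g^Tp+\tfrac14\gamma\le-\tfrac14\gamma,$$
so $\gamma\le4\pi$. Because $q\ge0$, Lemma 2.3 applies to $y=x+q$ and gives
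$$-g^Tq\le\pi+2L\Delta^4\le1.002\pi.$$
Thus $\|p\|_H^2=2\gamma-2g^Tq\le10.004\pi$. We also have $\|q\|_H^2\le L\Delta^4\le0.001\pi$. Therefore $\|p\|_H\le3.17\sqrt\pi$ and $\|q\|_H\le0.032\sqrt\pi$.

By (1.1) and (2.1),
$$F(v+d)-F(v)-m(d)\le\tfrac{1.01}{2}\big(\|p\|_H+\|q\|_H\big)^2-\tfrac12\|p\|_H^2.$$
The right side is increasing in both norms, so it is at most $0.16\pi$. Since $0.16\pi\le\frac3{16}\pi\le-\frac34m(d)$, the step is accepted. ∎

### 2.2. Iteration complexity

Let $\operatorname{dist}_r$ denote distance in the $\ell_r$ norm. We say that $f$ has *quadratic growth* with modulus $\mu>0$ on a subset of the orthant if
$$f(x)-f^*\ge\tfrac\mu2\operatorname{dist}_r(x,X^*)^2\tag{2.2}$$
on that subset. This is a condition on (BC), and it does not imply quadratic growth of $F$.

**Theorem 2.5.** *Suppose that Assumption 2.2 holds. Let $\Delta_*=\min\{\Delta_0,\bar\Delta\}$, $\mathcal S=\{x\ge0:f(x)\le F(v^0)\}$, and $0<\epsilon<\delta_0$. Let $N$ be the number of successful iterations of Algorithm TR with $\delta_k>\epsilon$.*

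*(a) If $\operatorname{dist}_r(x,X^*)\le R$ on $\mathcal S$, then*
$$N=O\left(\frac{LR^2}{\epsilon}+\Big(1+\frac R{\Delta_*^2}\Big)\log\frac{2\delta_0}\epsilon\right).$$

*(b) If (2.2) holds on $\mathcal S$ with $\mu\le L$, then*
$$N=O\left(\frac L\mu\log\frac{2\delta_0}\epsilon+\frac{\sqrt{\delta_0/\mu}}{\Delta_*^2}\right).$$

*In either case, at most $1+N/2+\log_{16}(\Delta_0^2/T(\epsilon))$ iterations with $\delta_k>\epsilon$ are unsuccessful, where $T$ is defined in (2.3).*

For $r=2$, the constants $L$, $R$, and $\mu$ are the Euclidean ones, and the leading terms have the same form as for PG. For the ordinary spherical trust region ($r=1$), $L$ need only bound the diagonal of $\nabla^2f$, and the ratios $LR^2/\epsilon$ and $L/\mu$ are at most $n$ times their Euclidean values. Theorem 4.1 shows that this factor $n$ is real.

*Proof of Theorem 2.5.* Let $\rho(\delta)=R$ in case (a) and $\rho(\delta)=\sqrt{2\delta/\mu}$ in case (b). Define
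$$T(\delta)=\min\left\{\Delta_*^2,\ \rho(\delta),\ \frac{\delta}{1002L\rho(\delta)}\right\}.\tag{2.3}$$
The functions $\rho(\delta)$, $\delta/\rho(\delta)$, and $T(\delta)$ are nondecreasing.

*Small radii succeed.* Consider an iterate with gap $\delta>0$. Write $\rho=\rho(\delta)$, and choose $x^*\in X^*$ with $\|x-x^*\|_r\le\rho$. If $\Delta^2\le T(\delta)$, then
$$y=x+(\Delta^2/\rho)(x^*-x)$$
is nonnegative and satisfies $\|y-x\|_r\le\Delta^2$. Convexity gives $g^T(x-x^*)\ge\delta$, so Lemma 2.3 yields
$$\pi(\Delta)\ge\frac{\Delta^2\delta}\rho-2L\Delta^4\ge\max\left\{1000L\Delta^4,\ \frac{\Delta^2\delta}{2\rho}\right\}.\tag{2.4}$$
By Lemma 2.4, an iteration with this radius is successful.

*The radius stays large.* We have $\Delta_0^2\ge T(\delta_0)$, and the radius is reduced only when $\Delta_k^2>T(\delta_k)$. Since the gaps do not increase, induction gives
$$\Delta_k^2\ge T(\delta_k)/16\quad\text{whenever }\delta_k>0.\tag{2.5}$$

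*Successful iterations.* A successful iteration decreases $F$ by at least $\pi(\Delta_k)/16$. By (2.4), (2.5), and monotonicity of $\pi$, this is at least
$$\frac{\delta_kT(\delta_k)}{512\rho(\delta_k)}.$$
The number of successful iterations with $\delta_k\in(t,2t]$ is therefore at most
$$1+\frac{512\rho(t)}{T(t)}=O\left(1+\frac{\rho(t)}{\Delta_*^2}+\frac{L\rho(t)^2}t\right).$$
Summing over the values $t=\epsilon,2\epsilon,4\epsilon,\dots$ below $\delta_0$ proves (a) and (b).

*Unsuccessful iterations.* Suppose that $U$ failures precede an iterate with $\delta_k>\epsilon$. Then (2.5) gives $T(\epsilon)/16\le\Delta_k^2\le4^N16^{-U}\Delta_0^2$, which is the stated bound on $U$. ∎

**Remark 2.6 (The $\ell_4$ subproblem).** For $r=2$, an admissible step can be computed without knowing the structure of $F$, by standard semidefinite rounding (compare [10]). Write $-m(d)=a^Td+d^TBd$ and solve the convex relaxation
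$$\max_{u,Z}\ a^Tu+\operatorname{tr}(BZ)\quad\text{s.t.}\quad Z\succeq uu^T,\quad\sum_iZ_{ii}^2\le\Delta^4,$$
whose value $\hat\pi$ is at least $\pi(\Delta)$. Factor $Z-uu^T=WW^T$ with $W^TBW$ diagonal, and set $d=u+W\sigma$ with independent uniform signs $\sigma_j$.

The quantity $-m(d)-\hat\pi$ is linear in $\sigma$, so it is nonnegative with probability at least $1/2$. Since $\mathbb Ed_i^4\le3Z_{ii}^2$, we have $\|d\|_4^4\le9\Delta^4$ with probability at least $2/3$. Both events can be checked, and they occur together with probability at least $1/6$. One of $\pm d/\sqrt3$ is then feasible and has model decrease at least $\hat\pi/3$.

**Remark 2.7 (Matrix variables).** Theorem 2.5 also holds for the substitution $X=WW^T$ with square $W$, studied in [6], if steps are measured in the Frobenius norm and changes in $X$ in the nuclear norm. Only the construction in Lemma 2.3 changes. Write $W=X^{1/2}O$ with $O$ orthogonal, take the step $(Y^{1/2}-X^{1/2})O$, and use the Powers–Størmer inequality $\|Y^{1/2}-X^{1/2}\|_F^2\le\|Y-X\|_*$, valid for $X,Y\succeq0$ [19].

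### 2.3. Application: Quadratic programming and $\ell_1$ regularization

**Corollary 2.8.** *Let $f(x)=\frac12x^TQx+b^Tx$ with $Q\succeq0$, and suppose that (BC) has a solution. For every $r$, $v^0$, and $\Delta_0$, there are $C>0$ and $\theta\in(0,1)$ such that Algorithm TR satisfies $\delta_k\le C\theta^k$ for all $k$.*

*Proof.* Fix $x^*\in X^*$ and set $g^*=\nabla f(x^*)$. For $x\ge0$,
$$\delta=(g^*)^T(x-x^*)+\tfrac12\|x-x^*\|_Q^2,\tag{2.6}$$
and both terms are nonnegative. Hence
$$X^*=\{x\ge0:Q(x-x^*)=0,\ (g^*)^T(x-x^*)=0\}.$$
Hoffman's theorem [9] bounds the distance to the solution set of a consistent linear system by a constant multiple of the residual. Here it gives $\operatorname{dist}_r(x,X^*)\le C'(\delta+\sqrt\delta)$. Thus (2.2) holds on every level set for some $\mu>0$, and Theorem 2.5(b) applies. ∎

In particular, the standard method converges linearly on the Lasso in the form used in [5, Section 2.3],
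$$\min_{v_+,v_-}\ \tfrac12\|A(v_+\odot v_+-v_-\odot v_-)-y\|_2^2+\tau\big(\|v_+\|_2^2+\|v_-\|_2^2\big),$$
for all data $A$, $y$, and $\tau>0$. The solution need not be unique or strictly complementary.

## 3. Quadratic programming: Damped Newton steps

In this section, $f$ is the quadratic of Corollary 2.8, $r=1$, and $L>0$ satisfies $Q_{ii}\le L$ for all $i$. Thus
$$\|e\|_Q^2\le L\|e\|_1^2,\qquad\|Qe\|_\infty^2\le L\|e\|_Q^2.$$
We study the iteration
$$v^{k+1}=v^k-\big(\nabla^2F(v^k)+\lambda_kI\big)^{-1}\nabla F(v^k).\tag{DN}$$
Mishchenko [12] proves an $O(1/k^2)$ rate for iterations of this form on convex objectives with Lipschitz Hessian. In general, $F$ has neither property.

### 3.1. An accelerated rate

For any fixed $x^*\in X^*$ and for $x>0$, define the relative entropy
$$\Psi(x)=\sum_i\psi_i,\qquad\psi_i=x_i-x_i^*+x_i^*\log(x_i^*/x_i),$$
with $0\log0=0$. Write $\Psi_k=\Psi(v^k\odot v^k)$.

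**Theorem 3.1.** *Let $v^0>0$ and $\lambda_k=\Lambda/(k+1)$, where $\Lambda>0$ satisfies*
$$\Lambda\ge3200L\Psi_0+400\sqrt{L\delta_0}.$$
*Then every matrix in (DN) is positive definite, the iterates remain positive, the gaps are nonincreasing, and*
$$\delta_k\le\frac{\Lambda\Psi_0+41\delta_0}{k(k+1)}\quad\text{for all }k\ge1.$$

If $\Lambda$ is within a constant factor of its lower bound, then $\delta_k=O((L\Psi_0^2+\delta_0)/k^2)$. The uniform start $v_i^0=\sqrt{R/n}$, with $R\ge\|x^*\|_1$, has $\Psi_0\le R(1+\log n)$.

The proof rests on the following estimate for one step.

**Lemma 3.2.** *Let $v>0$, and let $\lambda>0$ satisfy $\lambda^2\ge1600L\delta$. Then $\nabla^2F(v)+\lambda I\succ0$. The point $v^+$ produced by (DN) satisfies $v^+>0$, $\delta^+\le\delta$, and*
$$\Psi^+-\Psi\le-\frac{4\delta}\lambda+\Big(\frac{10}\lambda+\frac{40L\Psi}{\lambda^2}\Big)(\delta-\delta^+).\tag{3.1}$$

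*Proof.* If $\delta=0$, then $g=0$ and the step is zero. Assume that $\delta>0$.

*Positive definiteness.* Increasing $x_i$ by $t\ge0$ preserves feasibility, so $-\delta\le tg_i+Lt^2/2$ for all such $t$. Hence $g_i\ge-\sqrt{2L\delta}$. With $\alpha_i=2g_i/\lambda$, we obtain $1+\alpha_i\ge0.9$, and so
$$\nabla^2F(v)+\lambda I=\lambda\operatorname{diag}(1+\alpha_i)+4VQV\succ0.$$

*Size of the step.* Let $d=v^+-v$ and $w=-g^Tp$. Multiplying the Newton equation by $d^T$ gives
$$w=\|p\|_Q^2+\lambda\sum_i(1+\alpha_i)d_i^2.\tag{3.2}$$
Since $g_i\le\lambda(1+\alpha_i)$, it follows that $g^Tq+\|p\|_Q^2\le w$. It also follows that
$$\|q\|_Q^2\le L\|d\|_2^4\le\frac{Lw^2}{0.81\lambda^2}\le\frac{w^2}{1296\delta}.\tag{3.3}$$
For every $t$, therefore,
$$-\delta\le F(v+td)-F(v)=-tw+t^2g^Tq+\tfrac12\|tp+t^2q\|_Q^2\le-tw+t^2w+\frac{t^4w^2}{1296\delta}.$$
If $w>5\delta$, the choice $t=2\delta/w$ makes the right side less than $-\delta$. Hence $w\le5\delta$.

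*Descent.* By (3.2) and (3.3), we now have $\|p\|_Q^2\le w$ and $\|q\|_Q^2\le w/256$. Since $m(d)=-\frac12w-\frac\lambda2\|d\|_2^2$,
$$\delta-\delta^+=-m(d)-p^TQq-\tfrac12\|q\|_Q^2\ge\big(\tfrac12-\tfrac1{16}-\tfrac1{512}\big)w\ge\tfrac25w.\tag{3.4}$$

*Positivity.* Set $u_i=d_i/v_i$ and $\beta_i=2(Qp)_i/\lambda$. Then
$$\beta_i^2\le4Lw/\lambda^2\le1/80,\tag{3.5}$$
so $|\beta_i|\le1/8$. The $i$th Newton equation, divided by $\lambda v_i$, reads
$$(1+\alpha_i)u_i=-(\alpha_i+\beta_i),\qquad\text{or}\qquad1+u_i=\frac{1-\beta_i}{1+\alpha_i}.\tag{3.6}$$
Thus $v_i^+=(1+u_i)v_i>0$.

*Change in the potential.* Let $s_i=(1+\alpha_i)u_i^2$, so that $u_i^2\le s_i/0.9$. Multiplying the first equation in (3.6) by $u_i$ gives $-\alpha_iu_i=\beta_iu_i+s_i$. Hence
$$u_i=-(\alpha_i+\beta_i)+\beta_iu_i+s_i.$$
Using this identity and $x_i^+=x_i(1+u_i)^2$, we find
$$\begin{aligned}
\psi_i^+-\psi_i&=2(x_i-x_i^*)u_i+x_iu_i^2+2x_i^*\big(u_i-\log(1+u_i)\big)\\
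&=2(x_i^*-x_i)(\alpha_i+\beta_i)+2(x_i-x_i^*)\beta_iu_i\\
&\qquad+x_i(2s_i+u_i^2)+2x_i^*\big(u_i-\log(1+u_i)-s_i\big).
\end{aligned}\tag{3.7}$$

If $u_i\ge0$, then $u_i-\log(1+u_i)\le u_i^2/2\le0.6s_i$. If $u_i<0$, then (3.6) gives the same bound:
$$u_i-\log(1+u_i)\le\frac{u_i^2}{2(1+u_i)}=\frac{s_i}{2(1-\beta_i)}\le0.6s_i.$$
Taylor's theorem for $t\log t$ gives $\psi_i\ge(x_i-x_i^*)^2/(2(x_i+x_i^*))$. By Young's inequality,
$$2(x_i-x_i^*)\beta_iu_i\le\tfrac12(x_i+x_i^*)u_i^2+4\beta_i^2\psi_i.$$
Substitute these bounds in (3.7). Since $\frac12u_i^2\le0.8s_i$ and $2s_i+\frac32u_i^2\le4s_i$, we obtain
$$\psi_i^+-\psi_i\le2(x_i^*-x_i)(\alpha_i+\beta_i)+4x_is_i+4\beta_i^2\psi_i.$$

We now sum over $i$. With $e=x^*-x$, the first terms sum to
$$\frac4\lambda(g+Qp)^Te\le\frac4\lambda\Big(g^Te+\tfrac12\|e\|_Q^2+\tfrac12\|p\|_Q^2\Big)=\frac{-4\delta+2\|p\|_Q^2}\lambda.$$
By (3.2), the second terms sum to $4(w-\|p\|_Q^2)/\lambda$. By (3.5), the third terms sum to at most $16Lw\Psi/\lambda^2$. Thus
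$$\Psi^+-\Psi\le-\frac{4\delta}\lambda+\Big(\frac4\lambda+\frac{16L\Psi}{\lambda^2}\Big)w,$$
and (3.4) gives (3.1). ∎

*Proof of Theorem 3.1.* Set $E=\Lambda\Psi_0+41\delta_0$. The condition on $\Lambda$ implies $3200LE\le\Lambda^2$. We show by induction that $v^k>0$ and
$$80L\Psi_k\le\Lambda,\qquad1600L\delta_k\le\lambda_k^2.\tag{3.8}$$
These statements hold for $k=0$. Suppose that they hold for all $k<K$. Lemma 3.2 then gives $v^K>0$, $\delta_0\ge\dots\ge\delta_K$, and, for $k<K$,
$$\Lambda(\Psi_{k+1}-\Psi_k)\le-4(k+1)\delta_k+a_k(\delta_k-\delta_{k+1}),$$
where $a_k=10(k+1)+\frac12(k+1)^2$. Since $a_{-1}=0$ and $a_k-a_{k-1}=k+10.5$, summation by parts yields
$$\Lambda(\Psi_K-\Psi_0)\le\sum_{k<K}\big[(8.5-k)-2(k+1)\big]\delta_k\le41\delta_0-K(K+1)\delta_K.$$
That is, $\Lambda\Psi_K+K(K+1)\delta_K\le E$, which proves the claimed rate. Together with $3200LE\le\Lambda^2$ and $(K+1)^2\le2K(K+1)$, it also gives (3.8) for $k=K$. ∎

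### 3.2. Restarts and the condition number

The potential $\Psi$ can be large near $x^*$ if a component that should be positive has become tiny. We prevent this by raising tiny components to a fixed floor at the start of each stage.

Let $\bar\delta\ge\delta_0$ and $0<\epsilon<\bar\delta$. Suppose that (2.2) holds, with $r=1$, at all $x\ge0$ of gap at most $3\bar\delta$. The proof of Corollary 2.8 shows that such a modulus $\mu$ always exists. With $g^*$ as in (2.6), choose $\xi>0$ so that
$$\|g^*\|_\infty n\xi^2+Ln^2\xi^4\le\epsilon,$$
and define
$$\ell=1+\log\Big(1+\frac{\sqrt{6\bar\delta/\mu}}{\xi^2}\Big),\qquad K=30+\Big\lceil170\,\ell\sqrt{L/\mu}\Big\rceil.$$

**Theorem 3.3.** *Start from any $v^0$. For each of the values $t=\bar\delta,\bar\delta/2,\bar\delta/4,\dots$ exceeding $\epsilon$, replace every $v_i$ by $\max\{|v_i|,\xi\}$ and then take $K$ steps of (DN) with $\lambda=40\sqrt{3Lt}$. The final gap is at most $\epsilon$, and the total number of steps is*
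$$O\Big(\big(1+\ell\sqrt{L/\mu}\big)\log\frac{2\bar\delta}\epsilon\Big).$$

*Proof.* It suffices to show that a stage beginning with gap at most $t$ ends with gap at most $t/2$.

Applying the floor adds to $x$ a vector $e\ge0$ with $\|e\|_1\le n\xi^2$. By (2.6), the new gap is at most
$$2t+\|g^*\|_\infty\|e\|_1+L\|e\|_1^2\le3t.$$
Renumber the iterates from this point, and define $\Psi$ using a solution $x^*$ nearest to it. Then $\|x-x^*\|_1\le D:=\sqrt{6t/\mu}$. If $x_i\ge x_i^*$, then $\psi_i\le x_i-x_i^*$. Otherwise, $x_i\log(x_i^*/x_i)\le x_i^*-x_i$, and so
$$\psi_i\le(x_i^*-x_i)\log(x_i^*/x_i)\le(x_i^*-x_i)\log(1+D/\xi^2).$$
Hence $\Psi_0\le\ell D$, which gives $\lambda\Psi_0\le170\,\ell t\sqrt{L/\mu}$.

Lemma 3.2 applies at every step of the stage. Let $B=\max_{k\le K}\Psi_k$. Summing (3.1) and using $40L(3t)/\lambda^2=1/40$, we have
$$\Psi_k+\frac{4k\delta_k}\lambda\le\Psi_0+\frac{30t}\lambda+\frac B{40}\quad\text{for }0\le k\le K.$$
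It follows first that $B\le\frac{40}{39}(\Psi_0+30t/\lambda)$, and then that
$$4K\delta_K\le2(\lambda\Psi_0+30t)\le2Kt.\qquad∎$$

## 4. Lower bounds

The first result shows that, for the spherical trust region, the factors $LR^2/\epsilon$ and $L/\mu$ in Theorem 2.5 cannot be improved. It also shows that the comparison with PG fails without convexity.

**Theorem 4.1.** *Consider Algorithm TR with $r=1$, any $\Delta_0$, and exact subproblem solutions.*

*(a) For every $n$, there are a quadratic $f$ with $Q=I$ and a starting point for which Theorem 2.5 applies with $L=1$, $R=2$, and $\mu=1/n$, while*
$$\delta_k\ge\frac1{4n}\ge\frac{\delta_0}8\quad\text{for all }k\le n/2.$$

*(b) For every $\epsilon\in(0,1/4]$, there are a nonconvex $f$ with $1$-Lipschitz gradient and Hessian and a starting point with $\delta_0\le1$ such that $x^k=v^k\odot v^k$ satisfies*
$$\big\|x^k-\max\{x^k-\nabla f(x^k),0\}\big\|_2\ge2\epsilon\quad\text{for all }k\le\frac1{32\epsilon^3}.$$

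Under the hypotheses of (b), PG reduces this residual to $\epsilon$ within $O(\epsilon^{-2})$ iterations [15].

*Proof.* An exact subproblem solution satisfies $(\nabla^2F+\lambda I)d=-\nabla F$ and $\nabla^2F+\lambda I\succeq0$ for some $\lambda\ge0$ [13]. If $F$ is separable, a coordinate with zero partial derivative can therefore move only when its diagonal Hessian entry is the smallest.

In both examples, $F$ is separable, $\nabla F(v^0)=0$, and the diagonal entries of $\nabla^2F(v^0)$ are distinct. The coordinates thus leave their initial values at most one per iteration, in increasing order of these entries.

(a) Take $f(x)=\frac12\|x-c\|_2^2$ with distinct $c_i\in(1/n,2/n)$, and $v^0=0$. The initial Hessian entries are $-2c_i$, and $\delta_0\le2/n$. The inequality $\|x-c\|_1^2\le2nf(x)$ gives $R=2$ and $\mu=1/n$. For $k\le n/2$, at least $n/2$ coordinates are still zero, so $\delta_k\ge1/(4n)$.

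(b) Let $n=1+\lfloor1/(32\epsilon^3)\rfloor$, choose distinct $c_i\in(\epsilon,2\epsilon)$, and take
$$f(x)=\sum_{i<n}c_i^3\cos\Big(\frac{x_i-1}{c_i}\Big)+\tfrac12(x_n-2\epsilon)^2,\qquad v^0=(1,\dots,1,0).$$
The second and third derivatives of each term are at most $1$ in magnitude, and $\delta_0\le16(n-1)\epsilon^3+2\epsilon^2\le1$. The initial Hessian entries of $F$ are $-4c_i$ for $i<n$ and $-4\epsilon$ for $i=n$. Coordinate $n$ moves last, so $x_n^k=0$ and $[\nabla f(x^k)]_n=-2\epsilon$ for all $k\le n-1$. ∎

Without constraints, Newton's method minimizes a strongly convex quadratic in one step, whatever its conditioning. This property is lost after squaring, already in two variables. The next bound covers the accepted steps of Algorithm TR in any norm, as well as the steps of Lemma 3.2.

**Theorem 4.2.** *Let $f(x)=\frac M2(x_1+x_2-1)^2+x_1$ with $M\ge1$, and let $v^0=(1,1)/\sqrt2$. For $r=1$, this problem has $L=M$ and $\mu=1/2$. Any method whose steps satisfy both $m(d)\le0$ and $F(v+d)\le F(v)$ needs at least $M^{1/4}/7$ steps to reduce the gap by a factor of $4$.*

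*Proof.* The solution is $x^*=(0,1)$, with $f^*=0$, and $\delta_0=1/2$. Write $s=\|v\|_2^2-1$ and $\eta=M^{-1/2}$. On the initial level set, $|s|\le\eta$ and $x_1\le1/2$. Hence
$$\|x-x^*\|_1^2\le(2x_1+|s|)^2\le8x_1^2+2s^2\le4f(x),$$
which verifies the value of $\mu$.

For a step $d$, let $z=\|d\|_2^2$ and let $s^+$ be the new value of $s$. Direct expansion gives
$$F(v)+m(d)=\tfrac M2\big[(s^+-z)^2+2sz\big]+(v_1+d_1)^2.$$
The left side is at most $1/2$, and $|s|,|s^+|\le\eta$. Therefore $z^2-4\eta z\le\eta^2$, so $z\le5\eta$. Each step thus has length at most $\sqrt5M^{-1/4}$. To reach gap $1/8$, the coordinate $v_1$ must move by at least $1/\sqrt8$, which takes at least $M^{1/4}/\sqrt{40}$ steps. ∎

## 5. Conclusions

For the convex problems considered here, the saddle points and singular minimizers created by squaring do not worsen the iteration bounds of Newton-type methods relative to first-order methods in the corresponding norm. The trust-region method achieves these bounds without tuning. On quadratic programs, suitably damped Newton steps also achieve accelerated rates, up to logarithmic factors.

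Two questions remain open. The best exponent of $L/\mu$ lies between the value $1/4$ of Theorem 4.2 and the value $1/2$ of Theorem 3.3. We also do not know whether the accelerated rates hold with Euclidean constants in place of $\ell_1$ constants.

## References

1. F. Bach, *Self-concordant analysis for logistic regression*, Electron. J. Stat., 4 (2010).
2. C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Complexity bounds for second-order optimality in unconstrained optimization*, J. Complexity, 28 (2012).
3. H.-H. Chou, J. Maly, and C. Mayrink Verdun, *Non-negative least squares via overparametrization*, arXiv:2207.08437.
4. D. Davis, D. Drusvyatskiy, and L. Jiang, *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, arXiv:2409.19791.
5. L. Ding and S. J. Wright, *On squared-variable formulations*, arXiv:2310.01784.
6. L. Ding and S. J. Wright, *On squared-variable formulations for nonlinear semidefinite programming*, arXiv:2502.02099.
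7. F. Goyens and C. W. Royer, *Riemannian trust-region methods for strict saddle functions with complexity guarantees*, Math. Program. (2024).
8. W. Ha, H. Liu, and R. F. Barber, *An equivalence between critical points for rank constraints versus low-rank factorizations*, SIAM J. Optim., 30 (2020).
9. A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952).
10. G. Kindler, A. Naor, and G. Schechtman, *The UGC hardness threshold of the $L_p$ Grothendieck problem*, Math. Oper. Res., 35 (2010).
11. Q. Li, D. McKenzie, and W. Yin, *From the simplex to the sphere: Faster constrained optimization using the Hadamard parametrization*, arXiv:2112.05273.
12. K. Mishchenko, *Regularized Newton method with global $O(1/k^2)$ convergence*, SIAM J. Optim., 33 (2023).
13. J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983).
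14. I. Necoara, Yu. Nesterov, and F. Glineur, *Linear convergence of first order methods for non-strongly convex optimization*, Math. Program., 175 (2019).
15. Yu. Nesterov, *Gradient methods for minimizing composite functions*, Math. Program., 140 (2013).
16. J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.
17. W. Ouyang, Y. Liu, T. K. Pong, and H. Wang, *Kurdyka–Łojasiewicz exponent via Hadamard parametrization*, SIAM J. Optim., 35 (2025).
18. C. Poon and G. Peyré, *Smooth over-parameterized solvers for non-smooth structured optimization*, Math. Program., 201 (2023).
19. R. T. Powers and E. Størmer, *Free states of the canonical anticommutation relations*, Comm. Math. Phys., 16 (1970).
20. Q. Rebjock and N. Boumal, *Fast convergence of trust-regions to non-isolated minima via analysis of CG on indefinite matrices*, Math. Program. (2024).
21. G. Zhang, S. Fattahi, and R. Y. Zhang, *Preconditioned gradient descent for overparameterized nonconvex Burer–Monteiro factorization with global optimality certification*, J. Mach. Learn. Res., 24 (2023).
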